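\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I#1{{\mathbf{1}}_{\{#1\}}}
\title{A Short Proof of Dance's Inequality for the Sum of Independent Bounded Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Dance's optimal bound on the probability that a sum of independent $[0,1]$-valued random variables is at most one.
A pointwise rounding inequality completes the reduction to Bernoulli sums.
Allowing their parameters to leave $[0,1]$ then removes all the differential calculus from the original proof.
\end{abstract}

\section{Introduction}
The tail bounds of Hoeffding~\cite{Hoeffding63} and Bentkus~\cite{Bentkus04} for sums of bounded random variables cover many thresholds, but in general they are not attained.
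For the lower tail at threshold one, Dance~\cite{Dance} found the exact bound.
The purpose of this note is to give a simpler proof of his theorem.

\begin{theorem}[Dance]
\label{main}
Let $X_1,\dots,X_n$ be independent random variables with values in $[0,1]$, let $S$ be their sum and let $\lambda:=\E S$. Then
\begin{align}
\label{finite}
\P(S\le 1) &\le \max\left\{ \left(1+\lambda-\frac{\lambda}{n}\right)\left(1-\frac{\lambda}{n}\right)^{n-1},
\left(1-\frac{\lambda-1}{n-1}\right)^{n-1}\right\}\\
\label{limit}
&\le \max\{1+\lambda,e\}\,e^{-\lambda}.
\end{align}
\end{theorem}

We call the two terms in~(\ref{finite}) $F_n(\lambda)$ and $G_n(\lambda)$, and their maximum $H_n(\lambda)$. For $n=1$ both terms are read as $1$.
In this notation, for $\lambda\ge1$, Hoeffding's bound is $\lambda G_n(\lambda)$ and Bentkus's is $eF_n(\lambda)$.
Later bounds of Pinelis~\cite{Pinelis} and Storopoli~\cite{Storopoli} allow dependence, but are larger in this setting.
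For example, Storopoli's sharp bound for adapted summands whose conditional means add up to $2$ is $e^{-1}+e^{-2}$, whereas~(\ref{limit}) gives $3e^{-2}$.

The only earlier proof of Theorem~\ref{main} that we know is Dance's.
He passes to two-valued summands by a theorem of Mulholland and Rogers~\cite{MR}, and merges any two summands whose total cannot exceed one.
We keep these two ideas, proving the first directly, and replace the rest of the argument as follows.

First, when no merge is left, Dance constructs a Bernoulli sum by a case analysis on the sizes and probabilities of the jumps \cite[Lemma~3]{Dance}.
We use one pointwise inequality, which places $S$ below a convex combination of Bernoulli sums.

Second, Dance optimizes over Bernoulli sums with Lagrange multipliers, which leaves binomial and shifted binomial candidates of every size $m\le n$ \cite[Lemma~4]{Dance}.
To compare them he shows that $H_n$ is non-decreasing in $n$ \cite[Lemma~5]{Dance}.
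This is the most technical part of his proof, because $F_n$ does not have that property: $F_2(1)>F_3(1)$.
It involves two differentiations, a series expansion, a comparison of $F_n$ with $G_n$ and a split at $\lambda=2/\sqrt3$.
We instead drop the constraint that the failure probabilities are at most one.
The domain becomes a simplex, the candidates with $m<n$ never arise, and monotonicity in $n$ follows without computation.

For Bernoulli summands,~(\ref{finite}) is contained in earlier work of Hoeffding~\cite{Hoeffding56}.
We borrow the device, used there, of varying two parameters with a fixed sum; see~\cite{KKR} for related results on symmetric polynomials.
None of the cited results is assumed below.

As Dance observed, the theorem is optimal.
For $n\ge2$ and $1\le\lambda\le n$, the value $F_n(\lambda)$ is attained by a binomial variable with $n$ trials and mean $\lambda$, and $G_n(\lambda)$ by one plus a binomial variable with $n-1$ trials and mean $\lambda-1$.
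Their Poisson limits give the two terms of~(\ref{limit}).

\section{Proof of Theorem~\ref{main}}
Lemma~\ref{twopoint} takes us to two-valued summands, Lemma~\ref{rounding} takes us on to Bernoulli sums, and Lemma~\ref{simplex} bounds those.
An induction on $n$ then proves the theorem.

Write $\mathcal{U}_n$ for the family of sums of $n$ independent $\{0,1\}$-valued random variables, with constant summands allowed.
Note that $H_n$ is non-negative and non-increasing on $[0,n]$.
Indeed, this is visible for $G_n$, while $F_n(\lambda)$ is the probability of at most one success in $n$ independent trials with success probability $\lambda/n$.

The first lemma is standard. Its proof is the classical decomposition of a distribution into two-point distributions with the same mean (see, for instance,~\cite{Domansky}).

\begin{lemma}
\label{twopoint}
Let $X$ take values in $[0,1]$ and let $h$ be a bounded Borel function.
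Then some random variable $Y$ taking at most two values, both in $[0,1]$, has $\E Y=\E X$ and $\E h(Y)\ge\E h(X)$.
\end{lemma}

\begin{proof}
We may assume that $X$ is not almost surely constant and, by shifting $h$, that $\E h(X)=0$.
Put $\mu:=\E X$ and $d:=\E(X-\mu)_+=\E(\mu-X)_+$. If $X'$ is an independent copy of $X$, then
\begin{align*}
\E\Big[\big((X'-\mu)h(X)+(\mu-X)h(X')\big)\I{X\le\mu<X'}\Big]=d\,\E h(X)=0 .
\end{align*}
As $\P(X\le\mu<X')>0$, there are $0\le a\le\mu<b\le1$ with $(b-\mu)h(a)+(\mu-a)h(b)\ge0$.
Let $Y$ equal $a$ with probability $(b-\mu)/(b-a)$, and $b$ otherwise.
\end{proof}

\begin{lemma}
\label{rounding}
Let $S=\sum_{i=1}^n X_i$, where the $X_i\in\{a_i,b_i\}$ are independent and $0\le a_i\le b_i\le1$.
If $\sum_{i=1}^n a_i\le1$ and $b_i+b_j>1$ for all $i\ne j$, then some $U\in\mathcal{U}_n$ has
$\E U\ge\E S$ and $\P(U\le1)\ge\P(S\le1)$.
\end{lemma}

\begin{proof}
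The indices $i,j$ run over $1,\dots,n$. Put $a_0:=1-\sum_i a_i\ge0$ and
\begin{align*}
B_i&:=\I{X_i>a_i}, & U_0&:=\sum_i B_i,\\
D_i&:=\I{X_i>a_0+a_i}, & U_j&:=1+\sum_{i\ne j}D_i .
\end{align*}
All of $U_0,\dots,U_n$ belong to $\mathcal{U}_n$.
Rounding $X_i$ up to one of the three levels $a_i\le a_0+a_i\le1$ gives
\begin{align*}
X_i\le a_i+a_0B_i+(1-a_0-a_i)D_i .
\end{align*}
Since $1-a_0-a_i=\sum_{j\ne i}a_j$, summing over $i$ gives
\begin{align}
\label{convex}
S\le a_0U_0+a_1U_1+\dots+a_nU_n .
\end{align}
This is a convex combination, so $\E U_k\ge\E S$ for some $k\in\{0,\dots,n\}$.

Now consider an outcome with $S\le1$.
At most one $B_i$ equals $1$, because $b_i+b_j>1$.
Every $D_i$ equals $0$, because $X_i\le1-\sum_{j\ne i}a_j=a_0+a_i$.
So $U_0,\dots,U_n$ are all at most $1$ on this outcome, and we may take $U:=U_k$.
\end{proof}

If the summands of $U\in\mathcal{U}_n$ vanish with probabilities $q_1,\dots,q_n$, then $\sum_i q_i=n-\E U$, and $\P(U\le1)$ equals
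\begin{align*}
L_n(q):=\prod_{i=1}^n q_i+\sum_{j=1}^n(1-q_j)\prod_{i\ne j}q_i .
\end{align*}
We maximize this polynomial \emph{without} requiring that $q_i\le1$.

\begin{lemma}
\label{simplex}
For $n\ge1$ and $0\le\lambda\le n$,
\begin{align}
\label{variational}
H_n(\lambda)=\max\Big\{L_n(q) : q_1,\dots,q_n\ge0,\ \sum_i q_i=n-\lambda\Big\}.
\end{align}
In particular, $\P(U\le1)\le H_n(\E U)$ for all $U\in\mathcal{U}_n$, and $H_n(\lambda)\le H_{n+1}(\lambda)$.
\end{lemma}

\begin{proof}
For $n=1$ both sides of~(\ref{variational}) equal $1$, so let $n\ge2$.
At the centre of the simplex, where every $q_i=1-\lambda/n$, we have $L_n(q)=F_n(\lambda)$.
On the face $q_1=0$ we have $L_n(q)=q_2\cdots q_n$, whose maximum there is
$\big(\frac{n-\lambda}{n-1}\big)^{n-1}=G_n(\lambda)$ by the arithmetic-geometric mean inequality.
By symmetry, it remains to find a maximizer that is the centre or has a zero coordinate.

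A maximizer $q$ exists by compactness. If it is of neither kind, relabel so that $0<q_1<q_2$.
As $L_n$ is symmetric, and affine in each variable,
\begin{align*}
L_n(q)=\alpha+\beta(q_1+q_2)+\gamma q_1q_2 ,
\end{align*}
where $\alpha,\beta,\gamma$ depend only on the other coordinates.
Keeping $q_1+q_2$ fixed, we can both raise and lower $q_1q_2$ within the simplex, so maximality forces $\gamma=0$.
Then $(0,q_1+q_2,q_3,\dots,q_n)$ is a maximizer too.

This proves~(\ref{variational}), and with it the bound on $\P(U\le1)$.
The last claim follows from~(\ref{variational}) by the usual padding with a zero summand, since $L_{n+1}(q,1)=L_n(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We prove~(\ref{finite}) by induction on $n$. It holds for $n=1$ because $H_1=1$, so let $n\ge2$.
For $i=1,\dots,n$ in turn, apply Lemma~\ref{twopoint} to $X_i$ with
$h(x):=\P(x+\sum_{j\ne i}X_j\le1)$, and replace $X_i$ by the resulting variable, taken independent of the others.
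This preserves $\lambda$ and does not decrease $\P(S\le1)$.
We may therefore assume that $X_i\in\{a_i,b_i\}$ with $0\le a_i\le b_i\le1$.
We may also assume that $\sum_i a_i\le1$, since otherwise $\P(S\le1)=0$.

If $b_i+b_j\le1$ for some $i\ne j$, regard $X_i+X_j$ as a single summand with values in $[0,1]$.
Then $\lambda\le n-1$, and the induction hypothesis and Lemma~\ref{simplex} give
\begin{align*}
\P(S\le1)\le H_{n-1}(\lambda)\le H_n(\lambda).
\end{align*}
If there is no such pair, Lemma~\ref{rounding} supplies $U\in\mathcal{U}_n$ with $\E U\ge\lambda$, and Lemma~\ref{simplex} gives
\begin{align*}
\P(S\le1)\le\P(U\le1)\le H_n(\E U)\le H_n(\lambda).
\end{align*}
This proves~(\ref{finite}). Finally, the last claim of Lemma~\ref{simplex} yields
\begin{align*}
H_n(\lambda)\le\lim_{m\to\infty}H_m(\lambda)=\max\{(1+\lambda)e^{-\lambda},e^{1-\lambda}\},
\end{align*}
which is~(\ref{limit}).
\end{proof}

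Inequality~(\ref{convex}) also repairs a small slip in the arXiv version of \cite[Lemma~3]{Dance}.
In the case labelled $C=\emptyset$ there, the sum chosen is our $U_0$, whose mean can be too small.
For two summands uniform on $\{\frac12,1\}$ one has $\E U_0=1<\frac32=\E S$, and $U_1$ is a correct choice.

\section{Application}
Dance used Theorem~\ref{main} to bound the mean of a sum in terms of its lower tail.
We close with a direct derivation of that consequence \cite[Corollary~1]{Dance}.

\begin{corollary}[Dance]
Let $c$ be the root of $c=e^{c-2}$ in $(0,1)$, and put $r:=1-c=0.841405\dots$.
Every sum $S$ as in Theorem~\ref{main} satisfies
\begin{align*}
\P(S\le1)\le e^{1-r\E S},\qquad\text{that is,}\qquad r\,\E S\le1-\log\P(S\le1).
\end{align*}
\end{corollary}

\begin{proof}
The inequality $x\le e^{x-1}$ gives $c(1+\lambda)\le e^{c(1+\lambda)-1}=c\,e^{1+c\lambda}$.
Hence $\max\{1+\lambda,e\}\le e^{1+c\lambda}$, and the claim follows from~(\ref{limit}).
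\end{proof}

\begin{thebibliography}{9}

\bibitem{Bentkus04}
Bentkus, V.: On Hoeffding's inequalities.
Ann. Probab. \textbf{32}, 1650--1673 (2004)

\bibitem{Dance}
Dance, C.R.: An inequality for the sum of independent bounded random variables.
arXiv:1210.6484 (2012). Published in J. Theoret. Probab.; statement numbers refer to the arXiv version

\bibitem{Domansky}
Domansky, V.: Symmetric representations of distributions over $\mathbb{R}^2$ by distributions with not more than three-point supports.
arXiv:1103.0174 (2011)

\bibitem{Hoeffding56}
Hoeffding, W.: On the distribution of the number of successes in independent trials.
Ann. Math. Statist. \textbf{27}, 713--721 (1956)

\bibitem{Hoeffding63}
Hoeffding, W.: Probability inequalities for sums of bounded random variables.
J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{KKR}
Kova\v{c}ec, A., Kuhlmann, S., Riener, C.: A note on extrema of linear combinations of elementary symmetric functions.
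arXiv:1103.0430 (2011)

\bibitem{MR}
Mulholland, H.P., Rogers, C.A.: Representation theorems for distribution functions.
Proc. London Math. Soc. (3) \textbf{8}, 177--223 (1958)

\bibitem{Pinelis}
Pinelis, I.: Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables.
arXiv:1503.06482 (2015)

\bibitem{Storopoli}
Storopoli, J.: Sharp tail bounds for adapted sums in terms of their compensators.
arXiv:2612.33035 (2026)

\end{thebibliography}
\end{document}
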